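# An Entropy Law for the Conversion Losses Hidden by Aggregating Storage with Constant Limits

Claude

*Autonomous unpublished manuscript*

**Abstract—** Aggregated storage models compute conversion losses from the net power of a population of devices. This is exact if the devices share one loss coefficient and never charge one another, but some feasible schedules cannot be tracked without such mutual exchange. We determine how large the neglected part can be for devices with time-invariant energy and power limits that permit idling. Our measure is the least total device throughput that tracks a feasible schedule, divided by the throughput of the schedule itself. Split the schedule into monotone ramps of constant sign, and let $H$ be the Shannon entropy, in bits, of their shares of the energy. For schedules that only charge or only discharge, we compute the worst-case ratio exactly for every sequence of positive ramp energies. It lies between $H+1$ and $H+3$. For schedules of both signs, the ratio is at most $3H+13$, and its worst case over $K\ge2$ steps lies between $\frac13\log_2K$ and $2\ln K+2$. The upper bounds do not depend on the number, ratings or initial states of the devices.

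**Index Terms—** Energy storage, aggregation, conversion losses, cross-charging, entropy.

## I. Introduction

An aggregator of distributed storage usually commits to one power schedule and later distributes it among its devices. Treating the population as a single battery keeps the scheduling problem small. However, a single battery only sees net power. When one device charges another, both incur conversion losses, and the aggregated model registers nothing.

Appino, Hagenmeyer and Faulwasser [1] study this type of aggregation for Energy-Constrained Distributed Energy Resources (EC-DERs). Their aggregated loss model [1, Sec. VI-A] is exact if all devices have the same loss coefficient and there is no mutual exchange of power. They note that it is otherwise an approximation, whose error they do not quantify.

Mutual exchange is also known as cross-charging. Zachary et al. [2] give an example in which it helps and conditions under which it is unnecessary, and [3] includes it in dispatch policies for large systems. Exact aggregates are available for populations operated without cross-charging [4] and for lossless devices [5]. Lossy devices with common efficiencies and power-to-energy ratios are treated in [6]. We know of no earlier work that bounds the necessary exchange for heterogeneous devices in terms of the schedule alone.

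This leads to the following question: *If the hypothesis of no mutual exchange is dropped, by what factor can the aggregated model underestimate the energy that has to be converted?*

We answer it for devices with constant, possibly asymmetric, limits that permit idling. Our contributions are as follows.

- For feasible schedules of one sign, we find the exact worst-case factor for every sequence of positive ramp energies. It equals the entropy of that sequence up to an additive constant. For $M=2^d$ ramps of equal energy it is $3+\log_2M$.
- For feasible schedules of both signs, we prove an entropy bound whose leading constant is at most three times larger.
- We show that the worst case over $K$ steps is $\Theta(\log K)$, however many devices there are.

The examples behind the lower bounds have symmetric power limits and satisfy Assumptions 1 and 2 of [1]. Hence the loss model of [1] does not extend to mutual exchange even up to a constant factor. For constant limits, it does extend up to a logarithmic one.

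Section II states the problem, and Section III introduces the entropy of a schedule. Section IV contains the main results and their proofs. Section V discusses consequences and limitations, and Section VI concludes.

## II. Aggregated Scheduling with Conversion Losses

### A. Devices with Constant Limits

Consider $N$ EC-DERs over the steps $k=0,\dots,K-1$, with the sampling period as the unit of time. Device $j$ obeys

$$e_j(k+1)=e_j(k)+p_j(k),\qquad p_j(k)\in\mathcal P_j,\qquad e_j(k+1)\in\mathcal E_j. \tag{1}$$

The initial state $e_j(0)\in\mathcal E_j$ is given and the final state is free. Here $p_j$ is the power on the storage side of the converter, denoted by $\tilde p_j$ in [1].

**Assumption 1 (Constant limits).** The sets $\mathcal E_j=[0,\overline e_j]$ and $\mathcal P_j=[\underline p_j,\overline p_j]$ do not depend on $k$, and $\underline p_j\le0\le\overline p_j$.

**Definition 1 (Dispersion of a schedule).** A *dispersion* of $P=\{P(k)\}$ is a family of trajectories satisfying (1) and $\sum_jp_j(k)=P(k)$ for all $k$. The schedule is *dispersable* if it has a dispersion.

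### B. Losses of the Devices and of the Aggregate

For a common loss coefficient $\mu\in(0,1)$, the model of [1] gives the lost power

$$f(p)=\gamma\,(|p|+\mu p),\qquad \gamma=\mu/(1-\mu^2).$$

The devices lose $\sum_jf(p_j(k))$, whereas the aggregated model accounts for $f(P(k))$. Define the throughputs

$$T=\sum_k\sum_j|p_j(k)|,\qquad Q=\sum_k|P(k)|.$$

The linear terms of $f$ cancel, so the neglected energy is

$$\sum_k\Big(\sum_jf(p_j(k))-f(P(k))\Big)=\gamma\,(T-Q). \tag{2}$$

Let $T^\star$ be the minimum of $T$ over all dispersions of $P$. This minimum allows full knowledge of the schedule, so no controller can do better. We assume $Q>0$ and study $T^\star/Q$. If $\sum_kP(k)=0$, this is exactly the ratio of unavoidable to predicted losses.

We write $(x)_+=\max(x,0)$, and $Q(W)$ for the throughput of $P$ on an interval $W$.

## III. Forced Exchange and the Entropy of a Schedule

**Example 1 (Forced exchange).** Two initially empty devices have $\overline e_1=4$, $\mathcal P_1=[-2,2]$ and $\overline e_2=8$, $\mathcal P_2=[-1,1]$. Let $P=(3,3,0,0,0,0,3,3)$. Each pulse needs both devices at full power and fills device 1 from empty. Device 1 must therefore pass four units to device 2 during the pause, which is feasible. Thus $Q=12$ and $T^\star=20$. ∎

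**Remark 1 (Dispersability is a hypothesis).** These devices satisfy the assumptions of [1], and their initial state is consistent in the sense of [1]. The schedule $(3,3,3)$ respects the summed limits, yet the devices can absorb only seven units in three steps. So the summed limits do not guarantee tracking, contrary to the comment after [1, Thm. 2]: a consistent state need not be reachable. See [7] for this weakness of summed limits and [5] for an exact description of the dispersable schedules.

In Example 1 the exchange is caused by two pulses competing for one device. Nesting this pattern leads to the following quantities.

**Definition 2 (Ramps and entropy).** A *ramp* is an interval of steps on which $P$ is weakly monotone and either nonnegative or nonpositive. Fix any partition of the horizon into ramps $R_1,\dots,R_M$, with energies $w_i=Q(R_i)$. Its *entropy* is

$$H=\sum_{i:\,w_i>0}\frac{w_i}{Q}\log_2\frac{Q}{w_i}\le\log_2M.$$

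A *cut tree* of $w=(w_1,\dots,w_M)$ is obtained by cutting the sequence into two nonempty consecutive parts, and repeating until single entries remain. Let $a_v,b_v$ be the sums of the two parts at an inner node $v$, and put

$$B(w)=\max_{\text{cut trees}}\ \sum_v2\min(a_v,b_v).$$

This number can be computed by dynamic programming over subsequences. We set $B=0$ for the empty sequence. If $w',w''$ are disjoint consecutive subsequences of $w$ with sums $a,b$, then

$$B(w)\ge B(w')+B(w'')+2\min(a,b). \tag{3}$$

Indeed, one may cut between them first and then cut off the surplus entries.

**Lemma 1.** Every $w$ satisfies $B(w)\le HQ$, with equality for $2^d$ equal entries. If all entries are positive, some cut tree has $\sum_v|a_v-b_v|\le2Q$, and $B(w)\ge(H-2)Q$.

*Proof.* Let $h$ be the binary entropy function. For every cut tree, the chain rule gives

$$HQ=\sum_v(a_v+b_v)\,h\Big(\frac{a_v}{a_v+b_v}\Big).$$

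Since $2\min(x,1-x)\le h(x)\le1$, we obtain

$$\sum_v2\min(a_v,b_v)\le HQ\le\sum_v(a_v+b_v),$$

with equality if all cuts are even. The outer sums differ by $\sum_v|a_v-b_v|$.

Now always choose a most even cut, as in weight-balanced trees [8]. A cut between $w_i$ and $w_{i+1}$ then has $|a_v-b_v|\le\max(w_i,w_{i+1})$, since otherwise shifting it would improve it. Each position is cut once, so these differences sum to at most $2Q$. ∎

## IV. Worst-Case Throughput of Dispersions

**Theorem 1 (Exact worst case for schedules of one sign).** Suppose Assumption 1 holds. Let $P\ge0$ be dispersable, with ramp energies $w$. Then

$$T^\star\le3Q+B(w)\le(H+3)\,Q. \tag{4}$$

If all devices are initially empty, then

$$T^\star\le Q+B(w)\le(H+1)\,Q. \tag{5}$$

Conversely, let $w$ have positive entries and let $\varepsilon>0$. The first inequality in each of (4) and (5) is attained up to $\varepsilon$ by some dispersable schedule $P\ge0$ with ramp energies $w$ and some population with symmetric constant limits.

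The substitution $e_j\mapsto\overline e_j-e_j$ gives the same result for $P\le0$, with "full" in place of "empty". By Lemma 1, the exact worst-case ratio $3+B(w)/Q$ lies between $H+1$ and $H+3$.

For a general schedule, group consecutive ramps into *phases* of positive energy on which $P$ does not change sign. Let $H_0\le H$ be the entropy of the phase energies.

**Theorem 2 (Schedules of both signs).** Under Assumption 1, every dispersable schedule satisfies

$$T^\star\le(H+2H_0+13)\,Q\le(3H+13)\,Q.$$

**Theorem 3 (Dependence on the horizon).** Regard $P$ as a step function on $[0,K)$. Under Assumption 1, every dispersable schedule satisfies

$$T^\star\le Q+\iint_{0\le s<u<K}\frac{|P(s)-P(u)|}{u-s}\,ds\,du\le(2\ln K+2)\,Q. \tag{6}$$

For every $K\ge2$, some initially empty population with symmetric constant limits has a dispersable schedule with $T^\star>\frac13Q\log_2K$.

One dispersion meets all these upper bounds at once. It is the *least-squares dispersion*, the unique minimizer of $\frac12\sum_{j,k}p_j(k)^2$. In the proofs of the upper bounds, $p_j$ and $e_j$ refer to it.

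### A. Proof of Theorem 1

We first describe the least-squares dispersion by prices. We then cut the horizon at the steps of lowest price and charge the exchange to the lighter side of each cut. Finally, we construct the extremal examples.

Price conditions of the following kind are standard in storage control [9]. Let $\operatorname{sat}_j$ denote the projection onto $\mathcal P_j$.

**Lemma 2 (Prices).** There are numbers $\lambda(k)$ and $\nu_j(k)$, with $\nu_j(K)=0$, such that

$$p_j(k)=\operatorname{sat}_j\big(\lambda(k)-\nu_j(k)\big), \tag{7}$$

and, for $1\le k\le K$,

$$\nu_j(k)>\nu_j(k-1)\Rightarrow e_j(k)=0,\qquad \nu_j(k)<\nu_j(k-1)\Rightarrow e_j(k)=\overline e_j. \tag{8}$$

Moreover, $\lambda$ is monotone on every ramp.

*Proof.* Averaging all $p_j$ over an interval on which $P$ is constant preserves feasibility and does not increase the objective. The minimizer is therefore constant on each maximal such interval, and we treat that interval as one long step.

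The constraints are polyhedral, so Lagrange multipliers exist. A long step of length $n$ from state $e$ to state $e'$ contributes

$$\sum_j\Big(\tfrac n2p_j^2+\nu_j(e_j+np_j-e_j')\Big)+n\lambda\Big(P-\sum_jp_j\Big)$$

to the Lagrangian. Minimizing over the power and energy intervals gives (7) and (8), with multipliers that are constant on each long step.

Suppose $\lambda(k+1)\le\lambda(k)$. If $\nu_j(k+1)\ge\nu_j(k)$, then (7) gives $p_j(k+1)\le p_j(k)$. Otherwise device $j$ is full at time $k+1$, so $p_j(k+1)\le0\le p_j(k)$. Hence $P(k+1)\le P(k)$. The case $\lambda(k+1)\ge\lambda(k)$ is symmetric. Thus $\lambda$ rises, falls or stays constant exactly when $P$ does. ∎

**Lemma 3 (Comparison of averages).**

(a) Let the interval $I$ contain the step $t$ or be adjacent to it, and let $\lambda\ge\lambda(t)$ on $I$. Then $\sum_{k\in I}(p_j(k)-p_j(t))\ge0$ for all $j$.

(b) We have $\sum_j|e_j(K)-e_j(0)|\le Q$. If $P\ge0$, then $e_j(K)\ge e_j(k)$ for all $j,k$.

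*Proof.* (a) It suffices to treat the two sides of $t$ separately. Let $I=\{t+1,\dots,y\}$. Let $u$ be the first index in $I$ with $e_j(u)=0$, or $u=y+1$ if there is none. For $t\le k<u$, (8) gives $\nu_j(k)\le\nu_j(t)$, and hence $p_j(k)\ge p_j(t)$.

If $u\le y$, it follows that $(u-t)p_j(t)\le e_j(u)-e_j(t)\le0$. Thus $p_j(t)\le0$, whereas $\sum_{k=u}^yp_j(k)=e_j(y+1)\ge0$. This proves the claim to the right of $t$. To the left, argue in the same way from the last time up to $t$ at which the device is full.

(b) Restrict all sums to $k_0\le k<K$. By (7) and $0\in\mathcal P_j$,

$$\sum_{\lambda\ge0}p_j\ \ge\ \sum_{\nu_j>0}p_j\ \ge\ 0.$$

The second inequality holds because, by (8) and $\nu_j(K)=0$, every maximal stretch with $\nu_j>0$ ends with the device full. Likewise $\sum_{\lambda<0}p_j\le\sum_{\nu_j<0}p_j\le0$. Consequently,

$$\sum_j|e_j(K)-e_j(k_0)|\le\sum_{\lambda\ge0}P-\sum_{\lambda<0}P\le Q.$$

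If $P\ge0$, the nonpositive numbers $\sum_{\lambda<0}p_j$ have a nonnegative sum over $j$. They all vanish, so $e_j(K)\ge e_j(k_0)$. ∎

Call an interval $W$ *supported on the left* by the preceding step $t$ if $\sum_{k\in I}(p_j(k)-p_j(t))\ge0$ for all $j$ and all initial segments $I$ of $W$. Support on the right is defined with the following step and final segments. We admit virtual steps $-1$ and $K$, at which all powers are zero. Let $B(W)$ be $B$ evaluated on the energies of the ramps that meet $W$.

The next lemma is the main step. Its proof uses the Cartesian tree of $\lambda$ [10] and the idea of heavy paths [11].

**Lemma 4 (Peeling).** Let $P\ge0$ on $W$ and at its supporting steps.

(a) Suppose $W$ is supported by $t^-$ on the left and by $t^+$ on the right. Then $W$ splits into an initial segment $W^-$ and a final segment $W^+$, the same for all devices, such that

$$\sum_j\sum_{k\in W}\big(\beta_j(k)-p_j(k)\big)_+\le\tfrac12B(W),$$

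where the *baseline* $\beta_j$ equals $p_j(t^\pm)$ on $W^\pm$.

(b) If $W$ is supported on one side by $t$, then

$$\sum_j\sum_{k\in W}\big(p_j(t)-p_j(k)\big)_+\le\tfrac12B(W)+Q(W).$$

*Proof.* We use induction on $|W|$, the empty case being trivial.

*Construction.* Start with $U=W$. Choose a *pivot* $t\in U$ that minimizes $\lambda$ on $U$. By Lemma 2, it can be chosen at an end of the intersection of $U$ with a ramp. The two sides of $t$ in $U$, which may be empty, then meet disjoint sets of ramps.

Remove $t$ together with one side $A$. In case (a), take a side of smaller throughput. In case (b), take the side facing the support. Continue with the other side $U'$ until nothing remains. Let $W^-$ and $W^+$ consist of the steps removed from the left and from the right. In case (b), one of these sets is empty.

By (3), every removal satisfies $B(U)\ge B(A)+B(U')$. In case (a), it even satisfies $B(U)\ge B(A)+B(U')+2Q(A)$. Both claims therefore follow from

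$$\sum_j\sum_W(\beta_j-p_j)_+\le\sum_A\Big(\tfrac12B(A)+Q(A)\Big), \tag{9}$$

where $A$ ranges over the removed sides.

Each $A$ is supported on both sides. A neighbouring pivot supports it by Lemma 3(a), and a neighbour outside $W$ does so by hypothesis. By induction, $A$ has a baseline as in (a). Let $\tilde\beta_j$ equal this baseline on each $A$, and equal $p_j$ at the pivots. Then

$$\sum_j\sum_W(\tilde\beta_j-p_j)_+\le\sum_A\tfrac12B(A). \tag{10}$$

*Comparison of the baselines.* In order of time, $W^-$ reads $A_1,t_1,\dots,A_n,t_n$. Put $t_0=t^-$, fix $j$, and define

$$\rho_j=\max_{0\le l\le i}p_j(t_l)\quad\text{on }A_i\cup\{t_i\}.$$

Then $\rho_j\ge\beta_j$ and $\rho_j\ge\tilde\beta_j$ on $W^-$.

On every maximal stretch where $\rho_j$ is constant, $p_j-\rho_j$ has a nonnegative sum. If the constant is $p_j(t_0)$, the stretch is an initial segment of $W$, and the support condition applies. Otherwise the stretch begins with some $A_i\cup\{t_i\}$, and the constant is $p_j(t_i)$. The stretch then lies in the interval on which $t_i$ minimized $\lambda$, so Lemma 3(a) applies. Hence

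$$\sum_{W^-}(\beta_j-\tilde\beta_j)_+\le\sum_{W^-}(\rho_j-\tilde\beta_j)\le\sum_{W^-}(p_j-\tilde\beta_j)=\sum_i\sum_{A_i}(p_j-\tilde\beta_j).$$

Now sum over $j$. The split of $A_i$ is the same for all devices, so $\sum_j\tilde\beta_j(k)$ is the value of $P$ at a supporting step. This value is nonnegative, and the total is at most $\sum_iQ(A_i)$. The same argument applies to $W^+$. Adding (10) proves (9). ∎

*Upper bounds of Theorem 1.* For $P\ge0$ we have

$$T=Q+2\sum_{j,k}(-p_j(k))_+. \tag{11}$$

By Lemma 3(b), the virtual step $K$ supports the whole horizon on the right. Lemma 4(b) gives (4). If all devices start empty, the virtual step $-1$ supports the horizon on the left, and Lemma 4(a) gives (5).

*Lower bounds of Theorem 1.* Take a cut tree attaining $B(w)$. The *mass* of a node is the sum of its entries. Let $x_1<\dots<x_N$ be the distinct masses. For an integer $q\ge4$, put

$$\tau_i=2q^{i-1},\qquad \kappa_i=\frac{x_i-x_{i-1}}{\tau_i-\tau_{i-1}}\qquad(1\le i\le N),$$

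where $x_0=\tau_0=\kappa_{N+1}=0$. For large $q$, the $\kappa_i$ are strictly decreasing. Device $j$ starts empty and has

$$\overline p_j=-\underline p_j=\kappa_j-\kappa_{j+1},\qquad \overline e_j=\tau_j\overline p_j.$$

Since $\tau_j\ge2$, Assumptions 1 and 2 of [1] hold. In any $n$ consecutive steps, device $j$ gains at most $g_j(n)=\overline p_j\min(n,\tau_j)$. By construction, $\sum_jg_j(\tau_i)=x_i$.

A node of mass $x_i$ occupies $\tau_i$ steps. A leaf is a pulse of constant power $x_i/\tau_i$. An inner node of length $n$ consists of its first child, a pause with $P=0$, and its second child. If the children have lengths $n_1,n_2$, then $n\ge q\max(n_1,n_2)$. The pause thus has length $n-n_1-n_2\ge\min(n_1,n_2)$.

To disperse this schedule, let device $j$ gain $g_j(n)$ on a leaf of length $n$, and

$$g_j(n)-g_j(n_1)-g_j(n_2) \tag{12}$$

on a pause, each at constant power. These powers sum to $P$. The amount (12) lies between $-\overline p_j\min(n_1,n_2)$ and $\overline p_j(n-n_1-n_2)$, so the power limits hold.

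By induction on the tree, the gain since the start of a node stays in $[0,g_j(n)]$. Indeed, it lies in $[0,g_j(n_1)]$ on the first child, lies in $[g_j(n)-g_j(n_2),g_j(n)]$ on the second, and is linear in between. So the energy limits hold as well.

Now consider any dispersion. On each node, the schedule delivers the largest possible total $\sum_jg_j(n)$. Every device must therefore gain exactly $g_j(n)$ there, which forces (12).

Let $\max(n_1,n_2)=\tau_i$. For $j\le i$, the amount (12) equals $-g_j(\min(n_1,n_2))$. In the pause of node $v$, these devices together discharge at least

$$\min(a_v,b_v)-\kappa_{i+1}\min(n_1,n_2)\ \ge\ \min(a_v,b_v)-\frac{x_{i+1}-x_i}{q-1}. \tag{13}$$

By (11), $T^\star\ge Q+B(w)-\varepsilon$ for large $q$. Joining each pause to the following pulse gives ramps with energies $w$. Thus (5) is sharp.

For (4), apply the construction to $(Q,w_1,\dots,w_M)$. Cut first after the new entry, and use the optimal tree on $w$. Delete the first pulse, and take the state reached after it as the initial state. Every dispersion of the remainder extends to one of the whole schedule, so (13) still holds at every node. The new root adds a further $2Q$ in the limit $q\to\infty$. ∎

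### B. Proofs of Theorems 2 & 3

Lemma 4 needs $P\ge0$ at the pivots. For schedules of both signs, we use a second inequality. Extend $p_j$, $\lambda$ and $\nu_j$ to step functions, and $e_j$ to a piecewise linear function.

For a real interval $I$, let $z_j^I$ be $e_j$ minus its chord over $I$, and put

$$V(I)=\iint_{s<u,\ s,u\in I}|P(s)-P(u)|\,ds\,du\le|I|\,Q(I).$$

**Lemma 5 (Area inequality).** For every interval $I\subseteq[0,K]$,

$$\sum_j\int_I|z_j^I|\le\tfrac12V(I).$$

*Proof.* Fix a device and drop its index. Let $m$ be the mean of $p$ on $I$, so that $z'=p-m$. Put $\sigma(s,u)=\operatorname{sgn}(\lambda(s)-\lambda(u))$ and $\theta=\nu+m$.

An *excursion* is a maximal open interval $J$ on which $z\ne0$. The chord stays in $\mathcal E$, so the device is not empty where $z>0$ and not full where $z<0$. By (8), $\theta$ is nonincreasing on positive excursions and nondecreasing on negative ones.

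By (7) and $m\in\mathcal P$, $z'>0$ implies $\lambda>\theta$, and $z'<0$ implies $\lambda<\theta$. For every real $\alpha$, it follows that

$$\int_J\operatorname{sgn}(\lambda-\alpha)\,z'\ \ge\ \int_J\operatorname{sgn}(\theta-\alpha)\,z'\ \ge\ 0. \tag{14}$$

The last step is integration by parts, since $z$ vanishes at the ends of $J$.

Apply (14) with $\alpha=\lambda(u)$ for each $u\in I\setminus J$. Outside the excursions, $z'=0$ almost everywhere. Using the antisymmetry of $\sigma$, we get

$$\begin{aligned}\iint_{s<u\text{ in }I}\sigma(s,u)\big(p(s)-p(u)\big)&=\iint_{I\times I}\sigma(s,u)\,z'(s)\\&\ge\sum_J\iint_{s<u\text{ in }J}\sigma(s,u)\big(p(s)-p(u)\big).\end{aligned} \tag{15}$$

Let $s<u$ lie in a positive excursion. If $\lambda(s)\le\lambda(u)$, then $p(s)\le p(u)$ by (7). Otherwise $\sigma(s,u)=1$. In both cases the integrand is at least $p(s)-p(u)$, whose integral over $s<u$ in $J$ equals $2\int_Jz$. On a negative excursion, the integrand is likewise at least $p(u)-p(s)$.

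Hence (15) is at least $2\int_I|z|$. Summed over the devices, its left-hand side is at most $V(I)$. ∎

Let $D(I)=\sum_j|\int_Ip_j|$. By Lemma 3(b), $D([0,K])\le Q$. Cut $I$ at $t$ into $I_1$ and $I_2$. A device with mean power $m$ on $I$ gains $m|I_1|+z(t)$ and $m|I_2|-z(t)$ on the two parts. Therefore

$$D(I_1)+D(I_2)\le D(I)+2\sum_j|z_j^I(t)|. \tag{16}$$

*Proof of Theorem 2.* The chords over $I$, $I_1$ and $I_2$ bound a triangle, whose signed area is

$$\tfrac12|I|\,z_j^I(t)=\int_Iz_j^I-\int_{I_1}z_j^{I_1}-\int_{I_2}z_j^{I_2}.$$

With $a=Q(I_1)$ and $b=Q(I_2)$, Lemma 5 gives

$$2\sum_j|z_j^I(t)|\le2(a+b)+2\max(a,b)=6\min(a,b)+4|a-b|.$$

Apply (16) along the tree that Lemma 1 provides for the phase energies. This yields

$$\sum_{\text{phases }W}D(W)\le Q+3H_0Q+8Q. \tag{17}$$

Next, consider one phase $W$. By symmetry, assume $P\ge0$ on it. Choose a step $t$ at an end of a ramp that minimizes $\lambda$ on $W$. By Lemma 3(a), it supports both of its sides, and the mean $m_j$ of $p_j$ on $W$ is at least $p_j(t)$. Hence

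$$\begin{aligned}\sum_W|p_j|&\le|W|\,|m_j|+2\sum_W(m_j-p_j)_+\\&\le|W|\,|m_j|+2|W|\big(m_j-p_j(t)\big)+2\sum_W\big(p_j(t)-p_j\big)_+.\end{aligned}$$

Sum over $j$. The first term gives $D(W)$. The second gives at most $2Q(W)$, because $P(t)\ge0$. The third gives at most $B(W)+2Q(W)$, by Lemma 4(b) and (3).

By Lemma 1 and the chain rule, $\sum_WB(W)\le(H-H_0)Q$. Together with (17), this proves $T\le(H+2H_0+13)Q$. ∎

*Proof of Theorem 3.* We use random cuts, as in the analysis of quicksort. Start with $\Pi_0=\{[0,K]\}$, and obtain $\Pi_{n+1}$ by cutting every interval of $\Pi_n$ at a uniform random point. By (16) and Lemma 5, cutting $I$ increases the sum of the values $D$ by at most $V(I)/|I|$ in expectation.

The sum $\sum_{I\in\Pi_n}D(I)$ differs from $T$ only through intervals containing an integer. The expected length of the interval containing a given point shrinks by a factor of at most $3/4$ per round. The expected sum therefore tends to $T$, and

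$$T\le Q+\sum_{n\ge0}\mathbb E\sum_{I\in\Pi_n}\frac{V(I)}{|I|}.$$

Two points $s<u$ of $I$ are separated by its cut with probability $(u-s)/|I|$. They are separated at most once, so

$$\sum_{n\ge0}\mathbb E\sum_{I\in\Pi_n:\ s,u\in I}\frac1{|I|}\le\frac1{u-s}.$$

This proves the first inequality in (6).

For the second, pairs within one step contribute nothing. For all other pairs, use $|P(s)-P(u)|\le|P(s)|+|P(u)|$. If $s=k+x$ with $0<x<1$, then

$$\int_{[0,K]\setminus[k,k+1]}\frac{du}{|u-s|}=\ln\frac{s(K-s)}{x(1-x)}\le\ln\frac{K^2}{4x(1-x)}.$$

The integral of the last expression over $x$ is $2\ln K+2-\ln4<2\ln K+1$, as required.

For the lower bound, use the construction of Section IV-A with $2^d$ unit entries, even cuts and $q=4$. Here $x_i=2^{i-1}$, and the slopes $\kappa_i=\frac12,\frac16,\frac1{12},\dots$ are decreasing. The bound (13) equals $\frac23\min(a_v,b_v)$. Thus $T^\star\ge(1+\frac23d)Q$ on a horizon of $2\cdot4^d$ steps.

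Take $d=\lfloor\log_4(K/2)\rfloor$ and append idle steps. Then $1+\frac23d>\frac13\log_2K$. ∎

## V. Discussion

### A. Loss of Optimality

Let the exchange with the upper-level grid be the storage power plus the losses, minus a given inflexible generation $L(k)$. Suppose its cost $c$ is nondecreasing and $\Lambda$-Lipschitz. Let $P$ minimize

$$\sum_kc\big(P(k)+f(P(k))-L(k)\big)$$

over the dispersable schedules. Since $\sum_jf(p_j)\ge f(\sum_jp_j)$, this minimum is a lower bound for the problem with individual losses.

By (2), a dispersion of least throughput costs at most $\Lambda\gamma(T^\star-Q)$ more. Under Assumption 1 and a common loss coefficient, aggregating the losses therefore costs at most

$$\Lambda\gamma Q\,\min\{H+2H_0+12,\ 2\ln K+1\}.$$

The middle expression of (6) is convex in $P$ and involves no device data. It can thus be used as a throughput constraint in the aggregated problem.

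### B. Limitations

The power limits must be constant, as the following example shows.

**Example 2 (Time-varying limits).** Take $K$ devices of unit capacity, with device 1 empty and the others full. At step $k<K-1$, device $k+1$ may charge and device $k+2$ may discharge, each by at most one unit. All others idle. At the last step, only device $K$ may charge.

The schedule $(0,\dots,0,1)$ is a single ramp, so $H=0$ and $Q=1$. Device $K$ must first be emptied into device $K-1$, which must itself have been emptied, and so on. Hence $T^\star=2K-1$. ∎

Two constants remain undetermined. When $H_0$ is comparable to $H$, the best coefficient of $H$ lies between 1 and 3. The best coefficient of $\ln K$ lies between $1/(3\ln2)\approx0.48$ and 2.

## VI. Conclusion

For storage with constant limits that permit idling, the conversion hidden by aggregation can be bounded from the schedule alone. For dispersable schedules of one sign with positive ramp energies $w$, the worst-case throughput ratio is exactly $3+B(w)/Q$, which is the entropy of $w$ up to an additive constant. For arbitrary dispersable schedules, the worst case is logarithmic in the horizon. The hypothesis of no mutual exchange in [1] can therefore be removed at a logarithmic price, and no smaller order is possible.
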